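\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{program}[theorem]{Program}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Pol}{Pol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sos}{SOS}

\title{Sum-of-squares matches every small semidefinite program\\ for multisection, on every graph}
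\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that one explicit semidefinite program (SDP) for community detection essentially subsumes all other small relaxations. Fix any number of communities of any sizes, any SDP relaxation of multisection of size $R$, and any graph on $n$ vertices. For almost every naming of the vertices, the sum-of-squares relaxation of degree $\mathrm{poly}(\log(Rn)/\eps)$ is as strong as the given SDP, up to a factor $1-\eps$. In particular, if some small SDP achieves exact recovery in a planted partition model, then sum-of-squares achieves vanishing error at any larger constant multiple of the signal, even against a monotone adversary. The comparison extends to every problem whose solutions form an orbit of the symmetric group, such as densest subgraph and quadratic assignment. We further show that every SDP for a permutation-invariant problem can be made symmetric, approximately and at quasi-polynomial cost, and that small SDPs cannot separate graphs that the Weisfeiler--Leman algorithm of polylogarithmic dimension fails to separate.
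\end{abstract}

\section{Introduction}

\subsection{Semidefinite programs for community detection}

Maximum likelihood estimation in the planted partition model is a {\bf multisection} problem: divide the vertices into parts of given sizes so as to keep as many edges as possible inside the parts. Perry and Wein \cite{pw} showed that, for a fixed number of communities of linear size, a semidefinite relaxation of this problem recovers the communities exactly down to the information-theoretic threshold of Abbe and Sandon \cite{as}. They also found that the choice of relaxation matters. They report that the most obvious SDP misses the threshold, whereas recentering the partition matrix attains it.

With more communities, the standard relaxation falls short of the information-theoretic threshold \cite{hwx,gfl}, and on general graphs we have little to guide the choice of a program. One may always hope that another encoding, or another family of auxiliary variables, will do much better. So which SDP is the best one?

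A second observation of \cite{pw} suggests a way to reason about many programs at once. Natural SDPs are automatically robust to a monotone adversary, and so they cannot do anything that this adversary makes impossible. In this paper we identify a further operation that \emph{every} small SDP must tolerate: renaming the vertices by a ``permutation'' that exists only in the sense of the sum-of-squares hierarchy. It follows that this hierarchy is the best SDP on every graph, up to a quasi-polynomial increase in size and an arbitrarily small loss in value.

\subsection{Models}

\subsubsection{Planted partition and semirandom models}

Fix positive community sizes $s_1,\dots,s_r$ with sum $n$, where $r<n$. Let $\Omega$ be the set of labelings $x:[n]\to[r]$ with these sizes. The {\bf partition matrix} $X(x)$ has entry $1$ at $(u,v)$ if $x_u=x_v$, and entry $0$ otherwise. In the {\bf planted partition model} with parameters $p>q$, we draw $\hat x$ uniformly from $\Omega$ and write $\hat X=X(\hat x)$. Pairs of vertices are then joined independently, with probability $p$ within communities and $q$ between them. In the {\bf semirandom} version \cite{fk}, an adversary may afterwards add any edges within communities and delete any edges between them. Our main theorem assumes no random model. These two serve as an application.

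\subsubsection{Relaxations}

A set $\cK\subseteq\RR^{n\times n}$ has {\bf size} $R$ if it is an affine image of the intersection of the $R\times R$ positive semidefinite (PSD) cone with an affine subspace. A linear inequality can be written as a diagonal entry, so each one adds $1$ to the size. We call $\cK$ a {\bf relaxation of multisection} if it contains $X(x)$ for all $x\in\Omega$. Its value on a weighted adjacency matrix $A$ is
$$ Z_\cK(A)=\sup_{X\in\cK}\ \ip{A}{X}. $$
A smaller value means a stronger relaxation. The relaxation achieves {\bf exact recovery} when $\hat X$ is the unique maximizer. As in \cite{pw}, the graph enters only through the objective. We make no other assumption: the program may be asymmetric, may have arbitrary real coefficients, and need not be efficiently constructible.

\subsubsection{Relabelings}

A permutation $g\in\Sn$ acts on matrices by $(gX)_{g(u)g(v)}=X_{uv}$, and on labelings by $gx=x\circ g^{-1}$. A relaxation can be made exact on a single graph $A$ by adding one inequality. To compare programs on a given graph we therefore name its vertices at random, and study $Z_\cK(gA)$. Throughout, $g$ denotes a uniformly random permutation. This step costs nothing for a random graph model that is exchangeable, as block models are.

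\subsection{Contributions and prior work}

Our main result, Theorem~\ref{thm:main}, says that for every relaxation $\cK$ of size $R$ and every graph $A$, the value $Z_\cK(gA)$ is with high probability at least $1-\eps$ times the sum-of-squares value of degree $\mathrm{poly}(\log(Rn)/\eps)$. The degree does not depend on the graph, on the number of communities, or on their sizes. Theorem~\ref{thm:orbit} gives the same comparison whenever the solutions are the relabelings of one matrix. Theorem~\ref{thm:sym} converts any SDP for a permutation-invariant set of solutions into a symmetric one. Section~\ref{sec:robust} gives the consequences for recovery and for the Weisfeiler--Leman algorithm.

The closest earlier work is of two kinds. The first concerns \emph{symmetric} programs. Sum-of-squares is optimal among symmetric SDPs for constraint satisfaction problems (CSPs) \cite{lrst,fsp} and for the traveling salesperson problem \cite{braun}, and symmetric linear programs are captured by counting logic \cite{ado}. Yannakakis \cite{yan} suggested that asymmetry should not help much. Kaibel, Pashkovich and Theis \cite{kpt} showed that it can save a quasi-polynomial factor for linear programs. Theorem~\ref{thm:sym} shows that for SDPs, once a small loss is allowed, it never saves more than a quasi-polynomial factor.

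The second kind concerns arbitrary SDPs in the \emph{worst case}. Lee, Raghavendra and Steurer \cite{lrs} proved that sum-of-squares is optimal among polynomial-size SDPs for CSPs, and Kothari and Lin \cite{kl} recently obtained a version that yields exponential lower bounds. Exponential lower bounds also appear in \cite{oai} for perfect matching and in \cite{bi} for CSPs. The comparison theorems of \cite{lrs,kl} place a hard instance inside a larger set of variables. They compare the worst-case guarantees of two programs, and not their values on a given input. Brown-Cohen and Raghavendra \cite{br} discuss this obstacle, and overcome it for linear programs on random CSPs by analyzing a particular pseudo-distribution. In contrast, we keep the graph and the number of vertices unchanged, allow global size constraints, and use the sum-of-squares solution as a black box. Thus any sum-of-squares lower bound for multisection, on any graph, becomes a lower bound against all small SDPs on that same graph. To our knowledge, no such comparison was previously known for asymmetric SDPs.

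Our results have two limitations. The exponents in the degree are large, and we have not optimized them. Also, because of the loss $\eps$, exact recovery by another SDP gives vanishing error for sum-of-squares. We do not prove that sum-of-squares is then exactly tight.

\subsection{Overview of techniques}

Each solution $gX$ lifts to a PSD matrix $Q(g)$ in the given SDP. If $h$ were a true random permutation, then $\EE_h Q(gh)$ would be a feasible point lying over $g\,\EE[hX]$. We imitate this with a sum-of-squares pseudo-expectation over $h$, after truncating $Q$ to low degree. The resulting function $F_0(g)$ satisfies all the linear constraints. However, it is PSD only in a weak sense: $\EE[\psi^\top F_0\psi]\ge0$ when $\psi(g)$ is a vector of low-degree polynomials.

The core of the paper, Theorem~\ref{thm:pos}, states that a few random transpositions turn weak positivity into pointwise positivity, up to an exponentially small error. (Noise is also used in \cite{kl}, on the hypercube, to obtain factorizations with bounded Fourier moments.) One would like to test the smoothed function $F$ against the projection onto its own negative eigenspace. But the eigenvalues of $F$ may range over exponentially many scales, and this projection need not be close to a low-degree function. We instead build a matrix weight $W$ that dominates $F$ and its time derivative, and we test against the \emph{average} over $b$ of the negative projections of $F+bW$. A spectral averaging identity from the theory of random Schr\"odinger operators shows that this average is stable under noise, in the norm defined by $W$, with a loss only logarithmic in the range of scales. The negative part of $F+bW$ then decays exponentially in $b$. We choose $W$ by a fixed-point equation, so that adding $bW$ amounts to adding a little more noise.

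\subsection{Organization of this paper}

Section~\ref{sec:results} presents the programs and the main theorems. Section~\ref{sec:robust} draws consequences for robustness and recovery. Section~\ref{sec:sim} reduces the theorems to the positivity statement, which we prove in Section~\ref{sec:pos}. Three lemmas are proved in the appendices.

\section{Semidefinite algorithms and results}
\label{sec:results}

Throughout, $\eps,\delta\in(0,\frac12]$, and our degree requirement is
\begin{equation}\label{eq:degree}
d\ \ge\ C\,\eps^{-18}\log^{34}\!\Big(\frac{Rn}{\eps\delta}\Big)
\end{equation}
for a sufficiently large absolute constant $C$. Changing $d$, $R$ or $\eps$ by a constant factor, or replacing $\delta$ by a fixed power of $\eps\delta/(Rn)$, changes only $C$. We do this without further comment. The symbol $\ge$ between matrices is entrywise, and $\dist$ denotes Frobenius distance.

\subsection{Sum-of-squares for multisection}

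Let $\Pol_d(\Omega)$ be the span of the functions on $\Omega$ that depend on at most $d$ labels. A {\bf pseudo-expectation of level $d$} is a linear functional $\pE$ on $\Pol_{2d}$ with $\pE1=1$ and $\pE\phi^2\ge0$ for all $\phi\in\Pol_d$.

\begin{program}[Multisection, level $d$]\label{prog:multi}
\begin{align*}
\text{maximize}\quad&\ip{A}{Y}\\
\text{subject to}\quad&Y=\pE[X(x)],\quad \pE\text{ a pseudo-expectation of level $d$ on }\Omega.
\end{align*}
\end{program}

We write $\cM_d$ for the set of feasible $Y$, and $\sos_d(A)$ for the optimal value. This is an SDP of size $n^{O(d)}$. For $d\ge2$, every $Y\in\cM_d$ has unit diagonal, entries in $[0,1]$, entry sum $\sum_is_i^2$, and $Y\succeq J/r$, where $J$ is the all-ones matrix. So, after centering, Program~\ref{prog:multi} strengthens the known-sizes program of \cite{pw}.

\begin{theorem}\label{thm:main}
Let $\cK$ be any relaxation of multisection of size $R$, and let $d$ satisfy \eqref{eq:degree}. Then for every matrix $A\ge0$,
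$$ \Pr_g\big[\,Z_\cK(gA)\ \ge\ (1-\eps)\sos_d(A)\,\big]\ \ge\ 1-\delta. $$
\end{theorem}

Note that $\sos_d(gA)=\sos_d(A)$. Hence for any exchangeable random graph, $(1-\eps)\sos_d(A)\le Z_\cK(A)$ with probability at least $1-\delta$. Likewise, if $\cK$ has some approximation ratio on a class of graphs closed under isomorphism, then Program~\ref{prog:multi} has that ratio, up to a factor $1-\eps$, on the same class.

\subsection{Other problems}

For $\alpha=(u_1,\dots,u_d;v_1,\dots,v_d)\in[n]^{2d}$, let $1_\alpha(h)$ indicate that $h(u_i)=v_i$ for all $i$. Let $\Pol_d=\Pol_d(\Sn)$ be the span of these functions. It is invariant under left and right translation and under inversion, and $\Pol_0$ consists of the constants. Pseudo-expectations on $\Sn$ are defined as above.

\begin{program}[Relabelings of a matrix $X$, level $d$]\label{prog:orbit}
\begin{align*}
\text{maximize}\quad&\ip{A}{Y}\\
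\text{subject to}\quad&Y=\pE_h[hX],\quad \pE\text{ a pseudo-expectation of level $d$ on }\Sn.
\end{align*}
\end{program}

We write $\cS_d(X)$ for its feasible set. Taking $X$ to be a $k$-clique, a Hamiltonian cycle, or an arbitrary graph gives densest $k$-subgraph, the maximum traveling salesperson problem, or quadratic assignment. For multisection, labels are as strong as permutations. The proof is in Appendix~\ref{app:labels}.

\begin{lemma}\label{lem:labels}
For every partition matrix $\hat X$ and $d\ge1$, we have $\cM_{2d}\subseteq\cS_d(\hat X)$.
\end{lemma}

The general comparison is geometric and involves a small amount of noise. Put $\kappa=\eps/3$. Draw $j\ge0$ with probability $(1-\kappa)\kappa^j$, and let $\mathsf t$ be $\kappa$ plus a sum of $j$ independent standard exponentials. Then $\EE\mathsf t=\kappa+\kappa/(1-\kappa)\le\eps$. Let $\sigma$ be the permutation obtained by applying each transposition at rate $1/n$ for time $\mathsf t$, and set
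$$ \cN Y=\EE[\sigma Y]. $$
The law of $\sigma$ is invariant under inversion and conjugation, so $\cN$ is self-adjoint and commutes with relabeling. Each vertex is moved with probability at most $\eps$, so
\begin{equation}\label{eq:noise}
\cN Y\ge(1-2\eps)Y\qquad\text{whenever }Y\ge0.
\end{equation}

\begin{definition}
A compact set $\cK'\subseteq[0,1]^{n\times n}$ {\bf $(\eps,\delta)$-simulates} $\cK$ if $\EE_g\dist(g\,\cN Y,\cK)\le\delta$ for every $Y\in\cK'$.
\end{definition}

In that case, for any $A\ge0$, apply \eqref{eq:noise} and Markov's inequality to an optimal $Y$. With probability at least $1-\sqrt\delta$ we get
\begin{equation}\label{eq:value}
Z_\cK(gA)\ \ge\ (1-2\eps)Z_{\cK'}(A)-\sqrt\delta\,\|A\|_F.
\end{equation}

\begin{theorem}\label{thm:orbit}
Let $X\in[0,1]^{n\times n}$, let $\cK$ be a set of size $R$ that contains every relabeling of $X$, and let $d$ satisfy \eqref{eq:degree}. Then $\cS_d(X)$ $(\eps,\delta)$-simulates $\cK$.
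\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:labels} and Theorem~\ref{thm:orbit}, $\cM_d$ simulates $\cK$ with parameters $\eps/4$ and $(\eps\delta/(2n))^2$. Any two vertices share a community in some labeling, so $\|A\|_F\le n\max_{u,v}A_{uv}\le n\sos_d(A)$. Now apply \eqref{eq:value}.
\end{proof}

Finally we allow any number of orbits. Consider an SDP given by linear equations and a matrix inequality $M(y)\succeq0$, in variables $y$ that include the entries of the output $Y$. It is {\bf symmetric} if relabeling $Y$ extends to a linear action of $\Sn$ on $y$ that preserves the equations and simultaneously permutes the rows and columns of $M(y)$.

\begin{theorem}\label{thm:sym}
Let $\cX\subseteq[0,1]^{n\times n}$ be a finite nonempty set that is closed under relabeling. Let $\cK\supseteq\cX$ have size $R$, and let $d$ satisfy \eqref{eq:degree}. Then there is a symmetric SDP $\cK'\supseteq\cX$ of size $O(R^2n^{4d})$ that $(\eps,\delta)$-simulates $\cK$.
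\end{theorem}

\section{Robustness and its consequences}
\label{sec:robust}

\subsection{The semirandom model}

Monotone robustness lets us pass from values to solutions. Let $\bar s=\frac1n\sum_is_i^2$ be the mean size of the community of a random vertex. In this subsection $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, so that $\|\hat X\|_1=n\bar s$.

\begin{theorem}\label{thm:recovery}
Let $r$, the sizes $s_i$, and $p>q$ depend on $n$ in any way such that $(p-q)^2\bar s/p\to\infty$. Suppose some relaxation of size $R$ achieves exact recovery with probability $1-o(1)$ at parameters $(p,q)$. Fix $\eta>0$ such that $p'=p+\eta(p-q)\le1$, and let $d\ge C\log^{70}(Rn)$. Then with probability $1-o(1)$ in the semirandom model with parameters $(p',q)$, every optimum $X$ of Program~\ref{prog:multi} satisfies
$$ \|X-\hat X\|_1=o(\|\hat X\|_1). $$
\end{theorem}

\begin{proof}
Put $\Gamma=(p-q)n\bar s$. The hypothesis gives $(p-q)\bar s\to\infty$, and $(p-q)n\ge\max(1,\sqrt{np})$ for large $n$. Couple samples $A\le A'$ at parameters $(p,q)$ and $(p',q)$, so that $A_1=A'-A$ has independent Bernoulli$(\eta(p-q))$ edges within communities and no others. All estimates below hold with probability $1-o(1)$.

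We first show that
\begin{equation}\label{eq:neartight}
\sos_d(A)\le\ip{A}{\hat X}+o(\Gamma).
\end{equation}
Let $Y\in\cM_d$ be optimal for $A$. Apply Lemma~\ref{lem:labels} and Theorem~\ref{thm:orbit} with $\eps=\log^{-2}n$ and $\delta=n^{-2}$. Since $(gA,g\hat X)$ has the same law as $(A,\hat X)$,
$$ \ip{A}{\cN Y}\le Z_\cK(gA)+1=\ip{A}{\hat X}+1. $$
The matrices $Y$, $\cN Y$ and $\hat X$ have the same diagonal and the same entry sum. So we may replace $A$ by $B=A-q(J-I)$ when comparing them.

By Bernstein's inequality, the row sums of $B$ have absolute value at most
$$(p-q)n+O(\sqrt{np\log n}+\log n)=O((p-q)n\log n).$$
Write $B=B_1+B_2$, where both terms have zero diagonal, $(B_1)_{uv}=b_u+b_v$ for $u\ne v$, and $B_2$ has zero row sums. Solving for the $b_u$ gives $\|B_1\|_\infty=O((p-q)\log n)$. Under the transposition walk, the mean of $B_2$ decays at rate $2(n-1)/n$. Hence $\cN B_2=\beta B_2$ for some $\beta\in[1-2\eps,1]$. Also $\|\cN B_1-B_1\|_\infty\le4\eps\|B_1\|_\infty$, and so $\|\cN B-\beta B\|_\infty\le6\eps\|B_1\|_\infty=o(p-q)$. As $\|Y\|_1=n\bar s$, we obtain
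$$ \beta\ip{B}{Y}\le\ip{B}{\hat X}+o(\Gamma). $$
Chebyshev's inequality gives $\ip{B}{\hat X}\le2\Gamma$, and \eqref{eq:neartight} follows.

Now let $A''$ be any monotone modification of $A'$, and let $X\in\cM_d$ be optimal for $A''$. As in \cite{fk,pw}, the bounds $0\le X\le1$ imply $\ip{A''-A'}{X-\hat X}\le0$. Hence $\ip{A'}{X-\hat X}\ge0$, and by \eqref{eq:neartight},
$$ \ip{A_1}{\hat X-X}\le\ip{A}{X-\hat X}\le o(\Gamma). $$
We replace $A_1$ by its mean, following \cite{gv}. By Bernstein's inequality and a union bound over pairs of sign vectors, the $i$th diagonal block of $A_1-\EE A_1$ has expected $\ell_\infty\to\ell_1$ norm $O(s_i^{3/2}\sqrt{p-q}+s_i)$. These bounds sum to $O(n\sqrt{(p-q)\bar s}+n)=o(\Gamma)$. By Grothendieck's inequality, $\ip{A_1-\EE A_1}{\hat X-X}=o(\Gamma)$ uniformly over $X\in\cM_d$. Finally, because $X$ and $\hat X$ have equal entry sums,
$$ \tfrac12\,\eta(p-q)\|X-\hat X\|_1=\ip{\EE A_1}{\hat X-X}=o(\Gamma).\qedhere $$
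\end{proof}

\subsection{A stronger adversary}

If a graph $A$ is isomorphic to a subgraph of $B$, then clearly $\EE_gZ_\cK(gB)\ge\EE_gZ_\cK(gA)$ for every set $\cK$ of nonnegative matrices. For small SDPs this remains nearly true when the isomorphism is only a pseudo-permutation. Here $\cK$ need not be a relaxation of anything.

\begin{theorem}\label{thm:mono}
Let $\cK\subseteq[0,1]^{n\times n}$ be any nonempty set of size $R$, and let $d$ satisfy \eqref{eq:degree}. Let $A,B\in[0,1]^{n\times n}$, and suppose $A\le Y$ for some $Y\in\cS_d(B)$. Then
$$ \EE_gZ_\cK(gB)\ \ge\ (1-2\eps)\,\EE_gZ_\cK(gA)-\delta. $$
\end{theorem}

\begin{corollary}
The conclusion of Theorem~\ref{thm:mono} holds, in both directions, for any two graphs $A,B$ that the $d$-dimensional Weisfeiler--Leman algorithm does not distinguish.
\end{corollary}

\begin{proof}
We use two known facts. Take variables $z_{uv}$ for the entries of a permutation matrix. The permutation axioms say that $z_{uv}^2=z_{uv}$, that rows and columns sum to $1$, and that distinct entries in a row or column have product $0$. The isomorphism axioms say that $z_{uv}z_{u'v'}=0$ whenever $B_{uu'}\ne A_{vv'}$.

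First, for some $k=\Omega(d)$, the hypothesis yields a normalized linear functional on polynomials of degree $4k$ that is nonnegative on squares and vanishes on multiples of all these axioms \cite{ao,rs}. Second, a polynomial of degree $j$ that vanishes on all permutation matrices can be derived from the permutation axioms in degree at most $2j$ \cite{braun}. So the functional descends to a pseudo-expectation of level $k$ on $\Sn$. It satisfies $\pE(hB)_{vv'}=\sum_{u,u'}B_{uu'}\pE[z_{uv}z_{u'v'}]=A_{vv'}$. Thus $A\in\cS_k(B)$, and symmetrically $B\in\cS_k(A)$.
\end{proof}

There are non-isomorphic graphs that require dimension $\Omega(n)$ \cite{cfi}. For these, the corollary applies to all SDPs of size up to $\exp(n^{c})$, for an absolute constant $c>0$.

\section{Proof of the simulation theorems}
\label{sec:sim}

\subsection{Notation}

From now on, $L^p$ norms and expectations of functions on $\Sn$ refer to the uniform measure. We write $\phi^{\le d}$ for the orthogonal projection of $\phi$ onto $\Pol_d$. Operators act entrywise on matrix-valued functions, and for such functions we put
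$$ \|F\|_2=(\EE\|F(g)\|_F^2)^{1/2},\qquad \tau(F)=\EE\Tr F(g). $$
A symmetric matrix has positive and negative parts $G=G_+-G_-$, absolute value $|G|=G_++G_-$, and operator norm $\|G\|$. Define
$$ \cL\phi(g)=\frac1n\sum_{u<v}\big(\phi(g)-\phi(g\cdot(u\,v))\big),\qquad T_s=e^{-s\cL},\qquad U=\int_0^\infty e^{-s}T_s\,ds. $$
The operators $T_s$ (for $s\ge0$) and $U$ are self-adjoint averages of right translations. So they preserve $\tau$ and pointwise positive semidefiniteness. Our noise acts on functions by $\cN\phi(g)=\EE_\sigma\phi(g\sigma)$, that is,
\begin{equation}\label{eq:N}
\cN=(1-\kappa)(1-\kappa U)^{-1}T_\kappa.
\end{equation}
It sends the function $g\mapsto gY$ to $g\mapsto g\,\cN Y$.

A function $F$ from $\Sn$ to symmetric $R\times R$ matrices is {\bf $d$-positive} if $\EE[\psi^\top F\psi]\ge0$ for every $\psi:\Sn\to\RR^R$ with entries in $\Pol_d$. The next theorem is proved in Section~\ref{sec:pos}.

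\begin{theorem}\label{thm:pos}
If $F_0$ is $d$-positive and $d$ satisfies \eqref{eq:degree}, then $\tau((\cN F_0)_-)\le\delta\|F_0\|_2$.
\end{theorem}

\subsection{From weak positivity to feasibility}

We first rescale the program, in the spirit of \cite{bdp}.

\begin{lemma}\label{lem:scale}
Let $\cK$ have size $R$, and let $\cX\subseteq\cK\cap[0,1]^{n\times n}$ be finite and nonempty. There are a linear space $\cV$ of symmetric matrices of order at most $R+1$, linear maps $P:\cV\to\RR^{n\times n}$ and $\mu:\cV\to\RR$, and PSD matrices $Q_X\in\cV$ for $X\in\cX$, such that:
\begin{itemize}
\item $P(Q_X)=X$, $\mu(Q_X)=1$ and $\Tr Q_X\le R+1$;
\item $I$ is a convex combination of the $Q_X$;
\item if $Q\in\cV$ is PSD and $\mu(Q)=1$, then $P(Q)\in\cK$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose a PSD lift of each $X\in\cX$, and append a diagonal entry $1$ to obtain $Q_X$. Let $\cV$ be the span of the $Q_X$, let $\mu$ read off the new entry, and let $P$ be the homogenized projection. An element of $\cV$ with $\mu=1$ is an affine combination of the $Q_X$, which gives the third property. Now restrict all matrices to the sum of the ranges of the $Q_X$. Let $\bar Q$ maximize the determinant over their convex hull. It is positive definite, so after a congruence $\bar Q=I$. First-order optimality gives $\Tr(Q_X-I)\le0$.
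\end{proof}

\begin{lemma}\label{lem:feas}
In the setting of Lemma~\ref{lem:scale}, let $F_0:\Sn\to\cV$ be $d$-positive, where $d$ satisfies \eqref{eq:degree}. Suppose $\mu(F_0)\equiv1$, $\|F_0\|_2\le R+1$ and $\|PF_0\|_2\le n$. Then $\EE_g\dist(\cN PF_0(g),\cK)\le\delta$.
\end{lemma}

\begin{proof}
Let $\lambda=\Tr(\cN F_0)_-$ and $Y=\cN PF_0$, as functions of $g$. By Theorem~\ref{thm:pos} we may assume $\EE\lambda\le(\delta/(2n))^2$. The matrix $(\cN F_0+\lambda I)/(1+\lambda)$ lies in $\cV$, is PSD, and has $\mu=1$. So $(Y+\lambda P(I))/(1+\lambda)\in\cK$. Its distance from $Y$ is
$$ \frac{\lambda}{1+\lambda}\|P(I)-Y\|_F\le\sqrt\lambda\,(n+\|Y\|_F). $$
Since $\|Y\|_2\le n$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Translating by a pseudo-permutation}

Given a pseudo-expectation of level $d$ on $\Sn$, define the linear operator
$$ \Psi\phi(g)=\pE_h\big[\phi^{\le d}(gh)\big]. $$

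\begin{lemma}\label{lem:psi}
We have $\Psi1=1$ and $\|\Psi\phi\|_2\le\|\phi\|_2$. If $Q(g)\succeq0$ for all $g$, then $\Psi Q$ is $\lfloor d/2\rfloor$-positive.
\end{lemma}

\begin{proof}
The first claim is clear. By Cauchy--Schwarz for $\pE$,
$$ \|\Psi\phi\|_2^2\le\pE_h\EE_g\big[\phi^{\le d}(gh)^2\big]=\|\phi^{\le d}\|_2^2. $$
Now let $\psi$ have entries in $\Pol_{\lfloor d/2\rfloor}$. A change of variables gives
$$ \EE[\psi^\top(\Psi Q)\psi]=\pE_h\EE_g\big[\psi(gh^{-1})^\top Q^{\le d}(g)\,\psi(gh^{-1})\big]. $$
Products of two entries of $\psi$ lie in $\Pol_d$, so the truncation may be dropped. What remains is $\EE_g\pE_h\|Q(g)^{1/2}\psi(gh^{-1})\|^2$, which is nonnegative.
\end{proof}

Let $\mathbf X$ be any function from $\Sn$ to $\cK\cap[0,1]^{n\times n}$. Apply Lemma~\ref{lem:scale} to its range, and put $Q(g)=Q_{\mathbf X(g)}$. By Lemma~\ref{lem:psi}, $F_0=\Psi Q$ meets the hypotheses of Lemma~\ref{lem:feas}. Since $PF_0=\Psi\mathbf X$, we conclude that
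\begin{equation}\label{eq:master}
\EE_g\dist\big(\cN\Psi\mathbf X(g),\cK\big)\le\delta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:orbit}]
Let $Y=\pE[hX]$, and take $\mathbf X(g)=gX$. Its entries lie in $\Pol_2$, so $\cN\Psi\mathbf X(g)=g\,\cN Y$. Now apply \eqref{eq:master}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mono}]
Inversion preserves degree, so we may write $Y=\pE[h^{-1}B]$. Choose $\mathbf X(g)\in\cK$ with $\ip{gA}{\mathbf X(g)}\ge Z_\cK(gA)-\delta/2$. The change of variables from Lemma~\ref{lem:psi} gives
$$ \EE_g\ip{gB}{\cN\Psi\mathbf X(g)}=\pE_h\EE_g\ip{gh^{-1}\cN B}{\mathbf X(g)}=\EE_g\ip{g\,\cN Y}{\mathbf X(g)}. $$
By \eqref{eq:noise}, this is at least $(1-2\eps)\EE_gZ_\cK(gA)-\delta/2$. Apply \eqref{eq:master} with $\delta/(2n)$ in place of $\delta$, and use $\|B\|_F\le n$.
\end{proof}

\subsection{Symmetrization}

\begin{proof}[Proof of Theorem~\ref{thm:sym}]
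Apply Lemma~\ref{lem:scale} to $\cX$. Let $\cK'$ consist of those $Y\in[0,1]^{n\times n}$ for which there is a function $F_0:\Sn\to\cV$, with entries in $\Pol_{2d}$, such that
$$ PF_0(g)=gY,\qquad\mu(F_0)\equiv1,\qquad F_0\text{ is $d$-positive},\qquad\|F_0\|_2\le R+1. $$
For $X\in\cX$, the function $F_0=(g\mapsto Q_{gX})^{\le2d}$ shows that $X\in\cK'$. By Lemma~\ref{lem:feas}, $\cK'$ simulates $\cK$.

It remains to write $\cK'$ as a symmetric SDP. The first two constraints are linear equations. The third says that the block matrix $(\EE[1_\alpha1_\beta F_0])_{\alpha,\beta\in[n]^{2d}}$ is PSD. For the fourth, let $c$ be the vector of the numbers $\EE[1_\alpha(F_0)_{ij}]$ with $\alpha\in[n]^{4d}$. Let $\Sigma$ be block diagonal, with one copy of the Gram matrix of these $1_\alpha$ for each pair $(i,j)$. The fourth constraint is then
$$ \begin{pmatrix}(R+1)^2&c^\top\\c&\Sigma\end{pmatrix}\succeq0. $$
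The total size is $O(R^2n^{4d})$. A permutation $k$ acts by $(Y,F_0)\mapsto(kY,F_0(\,\cdot\,k))$. This preserves the equations, and it permutes the indices $\alpha$ and the constraints $0\le Y_{uv}\le1$.
\end{proof}

\section{Proof of positivity}
\label{sec:pos}

\subsection{Two analytic lemmas}

The first lemma says that smoothed functions are close to polynomials in $L^4$. It is a heat-smoothing estimate of the kind studied in \cite{mn}, and is proved in Appendix~\ref{app:l4}. Put $t_0=2\log n+1$.

\begin{lemma}\label{lem:l4}
For $0<\gamma\le1$ and $\phi:\Sn\to[-1,1]$, there is $\psi\in\Pol_d$ with $\|T_\gamma\phi-\psi\|_4\le2\exp(-d\gamma^2/(8t_0))$.
\end{lemma}

The second is a consequence of spectral averaging (see for instance \cite{ch}), and is proved in Appendix~\ref{app:avg}.

\begin{lemma}\label{lem:avg}
Let $F$ and $W\succ0$ be symmetric matrices, and suppose $\|F+bW\|\le\beta$ for all $b$ in an interval $\mathcal I$, where $\beta>0$. Let $0<\zeta\le1$. For any bounded measurable family of symmetric matrices $D_b$, the integral $D=\int_{\mathcal I}D_b\,db$ satisfies
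$$ \Tr(DWD)\le5\pi\log(2/\zeta)\int_{\mathcal I}\Tr\big(D_b\,(|F+bW|+\zeta\beta I)\,D_b\big)\,db. $$
\end{lemma}

We now begin the proof of Theorem~\ref{thm:pos}. Normalize $\|F_0\|_2=1$, and recall that $\kappa=\eps/3\le1/6$. For a large constant $C_1$, let $m=\lceil C_1\log(R/(\eps\delta))\rceil\ge10$, and set
$$ \Lambda=\frac{100m^4}{\kappa^2},\qquad L=22m,\qquad\theta=\frac{\kappa}{4m},\qquad\gamma=\frac{\theta^3}{2L\Lambda^3}. $$
Then $1/\gamma=O(m^{16}\kappa^{-9})$, so \eqref{eq:degree} guarantees
\begin{equation}\label{eq:dbig}
d\gamma^2/(8t_0)\ge m.
\end{equation}
Define
$$ F=T_\kappa F_0,\qquad V=(1-\kappa U)^{-1}F,\qquad\text{so that}\quad V=F+\kappa UV. $$
The function $F$ is $d$-positive, being an average of translates of $F_0$. Also $\|F\|_2\le1$ and $\|V\|_2\le3/2$. By \eqref{eq:N}, $\cN F_0=(1-\kappa)V$, so it suffices to show $\tau(V_-)\le\delta$.

\subsection{Choice of the weight}

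\begin{lemma}\label{lem:weight}
There is a function $\rho:\Sn\to(0,\infty)$ with $\|\rho\|_2\le10m2^{-m}$ for which the following holds. Put
$$ W=U|V|+\rho I,\qquad G_b=F+bW. $$
Then, pointwise on $\Sn$ and for all $0\le b\le1$,
\begin{align}
\pm F&\preceq\Lambda W,\label{eq:dom}\\
T_\gamma G_b-G_b&\preceq\gamma\Lambda W+(T_\gamma\rho)I.\label{eq:drift}
\end{align}
\end{lemma}

\begin{proof}
We show that $T_sV$ is nearly a polynomial in $s$. Write $T_sV=\sum_j(s/\kappa)^jV_j$, where $V_j=(-\kappa\cL)^jV/j!$. Since $y^je^{-y}/j!\le1$ for $y\ge0$, the factor $T_\kappa$ in $V$ gives $\|V_j\|_2\le3/2$. Set
$$ \rho(g)=2^{-m}+\sum_{j>m}2j\,2^{-j}\|V_j(g)\|_F. $$
Then $\|\rho\|_2\le(3m+7)2^{-m}$. For $0\le s\le\kappa/2$, the terms $j>m$ of the series have total norm at most $\rho$, and their derivative in $s$ has norm at most $\rho/\kappa$.

Fix $g$ and a unit vector $z$. Put $\omega=z^\top Wz$ and $f(s)=\sum_{j\le m}(s/\kappa)^jz^\top V_jz$. Since $\pm T_sV\preceq T_s|V|$,
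$$ \int_0^{\kappa/2}|f(s)|\,ds\le2\,z^\top(U|V|)z+\rho\le2\omega. $$
On $[0,\kappa/2]$, Markov's inequality for polynomials gives $\max|f'|\le(4m^2/\kappa)\max|f|$. Integrating $|f|$ near its maximum therefore gives $\int|f|\ge\kappa\max|f|/(8m^2)$. Hence $\max|f|\le16m^2\omega/\kappa$ and $\max|f'|\le64m^4\omega/\kappa^2$. Restoring the terms $j>m$, and using $\gamma\le\kappa/2$, we find
$$ \pm T_sV\preceq\frac{17m^2}{\kappa}W\quad(0\le s\le\kappa/2),\qquad\pm(T_\gamma V-V)\preceq\frac{65\gamma m^4}{\kappa^2}W. $$
As $F=V-\kappa UV$ and $\pm UV\preceq W$, this proves \eqref{eq:dom}.

Next we use the identity $T_\gamma U-U=(e^\gamma-1)U-\int_0^\gamma e^{\gamma-s}T_s\,ds$. Applied to $V$, it gives $\pm\kappa(T_\gamma UV-UV)\preceq36\gamma m^2W$. Applied to $|V|$, it gives $T_\gamma W-W\preceq2\gamma W+(T_\gamma\rho)I$. Since $65m^4/\kappa^2+36m^2+2\le\Lambda$, adding these bounds proves \eqref{eq:drift}.
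\end{proof}

\subsection{Choice of the test matrix}

Let $\Pi_b(g)$ be the projection onto the negative eigenspace of $G_b(g)$, and put
$$ \nu(b)=\tau((G_b)_-),\qquad w(b)=\tau(\Pi_bW). $$
The quantity $\nu(b)$ is the maximum of $-\tau(\Pi G_b)$ over projection-valued functions $\Pi$, and $\Pi_b$ attains it. So $\nu$ is convex with subgradient $-w(b)$. In particular $w$ is nonincreasing, and $\nu'=-w$ almost everywhere.

Fix $a\in[0,\kappa]$, and define
$$ H=\frac1\theta\int_a^{a+\theta}\Pi_b\,db. $$
Since $0\preceq H\preceq I$, we have $H^2\preceq H$ and $I-H^2\preceq2(I-H)$. The first of these gives
\begin{equation}\label{eq:HWH}
\tau(HWH)\le\tau(WH)\le w(a).
\end{equation}
Together they give, for $G=G_a$,
$$ \Tr(GH^2)+\Tr G_-=\Tr(G_+H^2)+\Tr(G_-(I-H^2))\le2\big(\Tr(GH)+\Tr G_-\big). $$
For $b\in[a,a+\theta]$ we have $\tau(G_a\Pi_b)+\nu(a)\le\nu(a)-\nu(b)\le\theta w(a)$. Averaging over $b$, and using $F\preceq G_a$, we obtain
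\begin{equation}\label{eq:HFH}
\tau(HFH)\le-\nu(a)+2\theta w(a).
\end{equation}

\subsection{Stability of the test matrix}

Let $\Delta=T_\gamma H-H$. We claim that
\begin{equation}\label{eq:stable}
\tau(\Delta W\Delta)\le\frac L\theta\Big(\gamma\Lambda\,w(a)+O(Rm2^{-m})\Big).
\end{equation}

We use an identity familiar from the study of the Fermi sea (see for instance \cite{flls}). If $\Pi$ is the negative projection of a symmetric matrix $G$, and $\Pi'$ is any orthogonal projection, then
\begin{equation}\label{eq:sea}
\Tr\big((\Pi'-\Pi)\,|G|\,(\Pi'-\Pi)\big)=\Tr\big(G(\Pi'-\Pi)\big).
\end{equation}
Indeed, expanding and using $G_+\Pi=0$ and $G_-\Pi=G_-$, both sides equal $\Tr(G_+\Pi')+\Tr(G_-(I-\Pi'))$.

Let $g'$ be obtained from $g$ by running the transposition walk for time $\gamma$. For $b\in[a,a+\theta]$, put $D_b=\Pi_b(g')-\Pi_b(g)$. By \eqref{eq:sea}, the self-adjointness of $T_\gamma$, and \eqref{eq:drift},
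\begin{equation}\label{eq:energy}
\EE\Tr\big(D_b\,|G_b(g)|\,D_b\big)=\tau\big(\Pi_b(T_\gamma G_b-G_b)\big)\le\gamma\Lambda\,w(a)+R\,\EE\rho.
\end{equation}

For each pair $(g,g')$, apply Lemma~\ref{lem:avg} to $F(g)$ and $W(g)$, with $\zeta=2^{-m}$ and $\beta=\|F(g)\|+\|W(g)\|$. Here $5\pi\log(2/\zeta)\le L$, $\EE\beta\le3$ and $\Tr D_b^2\le R$. The integral of $D_b$ is $D=\theta(H(g')-H(g))$. So \eqref{eq:energy} gives
$$ \EE\Tr\big(D\,W(g)\,D\big)\le L\theta\Big(\gamma\Lambda\,w(a)+O(Rm2^{-m})\Big). $$
Since $\EE[D\mid g]=\theta\Delta(g)$, Jensen's inequality gives \eqref{eq:stable}.

\subsection{A differential inequality for the negative part}

We now use that $F$ is $d$-positive. Write $\tilde H=T_\gamma H=H+\Delta$, so $\|\tilde H\|\le1$. By Lemma~\ref{lem:l4} and \eqref{eq:dbig}, $\tilde H=H'+E$, where $H'$ has entries in $\Pol_d$ and each entry of $E$ has $L^4$ norm at most $2e^{-m}$. Thus $\|E(g)\|_F$ has $L^4$ norm at most $2Re^{-m}\le1$. Applying $d$-positivity to each column gives $\tau(H'^\top FH')\ge0$. So, by H\"older's inequality,
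$$ \tau(\tilde HF\tilde H)\ge2\tau(\tilde HFE)-\tau(E^\top FE)\ge-6Re^{-m}. $$

In the other direction, \eqref{eq:dom}, \eqref{eq:HWH} and \eqref{eq:HFH} give
\begin{align*}
\tau(\tilde HF\tilde H)&\le\tau(HFH)+2\Lambda\sqrt{w(a)\,\tau(\Delta W\Delta)}+\Lambda\,\tau(\Delta W\Delta)\\
&\le-\nu(a)+3\theta w(a)+\frac{2\Lambda^2}{\theta}\tau(\Delta W\Delta).
\end{align*}
Substitute \eqref{eq:stable} and the value of $\gamma$. The two bounds combine to give
$$ \nu(a)\le4\theta w(a)+\xi,\qquad\xi=O(R\,m^{12}\kappa^{-6}2^{-m}), $$
where $\xi$ does not depend on $a\in[0,\kappa]$. As $w=-\nu'$, this says that $e^{a/(4\theta)}(\nu(a)-\xi)$ is nonincreasing on $[0,\kappa]$. Since $\nu(0)\le\sqrt R$ and $\kappa/(4\theta)=m$,
\begin{equation}\label{eq:decay}
\nu(\kappa)\le\xi+\sqrt R\,e^{-m}.
\end{equation}

\subsection{Removing the weight}

Recall that $V=F+\kappa UV$ and $|V|=V+2V_-$. Hence
$$ G_\kappa=F+\kappa U|V|+\kappa\rho I=V+2\kappa\,U(V_-)+\kappa\rho I. $$
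The trace of the negative part is subadditive, and $U$ preserves $\tau$. Therefore
$$ \tau(V_-)\le\nu(\kappa)+2\kappa\,\tau(V_-)+\kappa R\,\EE\rho. $$
Since $2\kappa\le1/3$, the middle term can be absorbed on the left. By \eqref{eq:decay}, $\tau(V_-)=O(R\,m^{12}\kappa^{-6}2^{-m})$, which is at most $\delta$ when $C_1$ is large. This proves Theorem~\ref{thm:pos}, and with it all the results of Sections~\ref{sec:results} and~\ref{sec:robust}.

\appendix

\section{Proof of Lemma~\ref{lem:labels}}
\label{app:labels}

We use the square-root argument of \cite{lrst}. For a function $\phi$ on $\Sn$, let $\bar\phi(x)$ be the average of $\phi(h)$ over all $h$ with $h\hat x=x$. Let $M(x)$ be the PSD matrix with entries $\overline{1_\alpha1_\beta}(x)$, for $\alpha,\beta\in[n]^{2d}$.

Let a permutation $k$ act on an index $\alpha=(u_1,\dots,u_d;v_1,\dots,v_d)$ through the target vertices $v_i$. Then $M(kx)_{k\alpha,k\beta}=M(x)_{\alpha\beta}$. The same holds for $M^{1/2}$, since the PSD square root is unique. So the $(\alpha,\beta)$ entries of $M$ and $M^{1/2}$ are invariant under permutations that fix the at most $2d$ target vertices of $\alpha$ and $\beta$. Two labelings in $\Omega$ that agree on those vertices differ by such a permutation. Hence these entries lie in $\Pol_{2d}(\Omega)$.

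Given $\pE$ of level $2d$ on $\Omega$, the functional $\phi\mapsto\pE\bar\phi$ is therefore defined on $\Pol_{2d}(\Sn)$. For $\phi=\sum_\alpha c_\alpha1_\alpha\in\Pol_d$, it sends $\phi^2$ to $\pE\|M^{1/2}c\|^2\ge0$. It sends $1$ to $1$, and $h\hat X$ to $\pE[X(x)]$. This proves the lemma.

\section{Proof of Lemma~\ref{lem:l4}}
\label{app:l4}

We use two standard facts. The space $\Pol_j$ is the sum of the isotypic components of $L^2(\Sn)$ indexed by partitions $\lambda$ with $\lambda_1\ge n-j$ \cite{efp}. On the component $\lambda$, with conjugate partition $\lambda'$, the operator $\cL$ is the scalar \cite{ds}
$$ \frac1n\Big[\binom n2-\sum_i\binom{\lambda_i}2+\sum_i\binom{\lambda_i'}2\Big]\ \ge\ \frac{n-\lambda_1}{2}. $$
Thus $\cL\succeq j/2$ on the orthogonal complement of $\Pol_{j-1}$. By translation invariance and the bound $\dim\Pol_j\le n^{2j}$,
$$ \|T_{t_0}\|_{1\to2}^2=\Tr T_{2t_0}\le\sum_{j\ge0}n^{2j}e^{-jt_0}\le2. $$

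By duality, the $L^4$ distance from $T_\gamma\phi$ to $\Pol_d$ is the supremum of $\EE[\chi\,T_\gamma\phi]$ over $\chi\perp\Pol_d$ with $\|\chi\|_{4/3}\le1$. Fix such a $\chi$, and consider the entire function $\Phi(z)=\EE[\chi\,T_z\phi]$. We bound it on the triangle with vertices $0$ and $2t_0(1\pm i)$.

The operator $T_z$ is a contraction on $L^\infty$ for real $z\ge0$, and on $L^2$ for $\operatorname{Re}z\ge0$. By Stein's interpolation theorem \cite[Chapter~III]{stein}, it is a contraction on $L^4$ for $|\arg z|\le\pi/4$. So $|\Phi|\le1$ on the two slanted sides. On the vertical side,
$$ |\Phi(z)|=\big|\EE\big[(T_{t_0}\chi)\,T_{z-t_0}(\phi-\phi^{\le d})\big]\big|\le2e^{-dt_0/2}. $$
The function $\exp(dz^2/(8t_0))$ has modulus $1$ on the slanted sides, and modulus at most $e^{dt_0/2}$ on the vertical side. By the maximum principle, $|\Phi(z)\exp(dz^2/(8t_0))|\le2$ throughout the triangle. Setting $z=\gamma$ proves the lemma.

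\section{Proof of Lemma~\ref{lem:avg}}
\label{app:avg}

Write $G_b=F+bW$, and fix $y>0$. The resolvent $(G_b-iyI)^{-1}$ is holomorphic in $b$ on the closed lower half-plane, because the imaginary part of $G_b-iyI$ is negative definite there. For large $|b|$ it equals $W^{-1}/b+O(|b|^{-2})$. Deforming $[-T,T]$ to a lower semicircle, we see that its integral tends to $i\pi W^{-1}$ as $T\to\infty$. Taking imaginary parts gives the spectral averaging identity
\begin{equation}\label{eq:specavg}
\int_\RR(G_b^2+y^2I)^{-1}\,db=\frac\pi y\,W^{-1}.
\end{equation}

Let $|x|\le\beta$, and put $u=\max(|x|,\zeta\beta)$. Keeping only the range $y\in[u,2u]$ shows that
$$ \int_{\zeta\beta}^{2\beta}\frac{dy}{x^2+y^2}\ge\frac1{5u}\ge\frac1{5(|x|+\zeta\beta)}. $$
Apply this to the eigenvalues of $G_b$, and write $M_b=|G_b|+\zeta\beta I$. Integrating \eqref{eq:specavg} over $y$ then gives
$$ \int_{\mathcal I}M_b^{-1}\,db\preceq5\pi\log(2/\zeta)\,W^{-1}. $$

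Let $z_b$ be a fixed column of $D_b$, and let $z=\int_{\mathcal I}z_b\,db$. By Cauchy--Schwarz,
\begin{align*}
(z^\top Wz)^2&\le\int_{\mathcal I}(Wz)^\top M_b^{-1}(Wz)\,db\ \int_{\mathcal I}z_b^\top M_bz_b\,db\\
&\le5\pi\log(2/\zeta)\,(z^\top Wz)\int_{\mathcal I}z_b^\top M_bz_b\,db.
\end{align*}
Cancel one factor of $z^\top Wz$ and sum over the columns. This proves the lemma.

\end{document}
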